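\documentclass[a4paper,11pt]{amsart}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\Ex}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\PoA}{\mathrm{PoA}}

\title{Individual Security with Malicious Nodes:\\ When Network Design Suffices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The users of a network decide for themselves whether to pay for protection against a contagious attack, and some of them secretly work for the attacker. Janus, Skomra, and Dziubi\'nski proved that a designer who chooses only the links can bring the price of anarchy to $1$ as the number $n$ of nodes grows, provided that the component value function satisfies $f(n)/f(n-1)\to1$ and the other parameters are fixed. What happens without these restrictions? For fixed parameters, we bound the price of anarchy from both sides for every $f$ allowed by the model. If protection costs at least $f(1)$, their condition on $f$ turns out to be necessary. We find the exact limit when one node is attacked and $f(n)/f(n-1)$ converges, which covers Reed's law. For $f(x)=x^\alpha$ with $\alpha\ge2$ and any fixed cost above $f(1)$, we show that the price of anarchy still tends to $1$ with $o(n)$ byzantine nodes and $o(n)$ attacked nodes, and that neither number can be raised to a small constant fraction of $n$.
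\end{abstract}

\maketitle

\section{Introduction}

A node that protects herself against contagion also shields other nodes and keeps them connected. She is not paid for this, so selfish protection can be far from efficient~\cite{LFB15}. One remedy is to choose the network so that the right nodes want to protect~\cite{CDG14,CDG17}. Janus, Skomra, and Dziubi\'nski~\cite{JSD18} showed that this can work even if some nodes are byzantine, that is, allied with the adversary. We study how far the remedy reaches.

\subsection*{The motivation}
In the model of~\cite{JSD18} there are $n$ nodes, of which $b$ are byzantine. The adversary infects $a$ nodes, protection costs $c$, and a surviving component with $x$ nodes is worth $f(x)$. The main theorem of that paper states that the price of anarchy tends to $1$ if $a,b,c$ are fixed and $f(n)/f(n-t)\to1$ for all $t\ge0$. Since $f$ is increasing, the last condition is equivalent to
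\begin{equation}\label{eq:slow}
\lim_{n\to\infty} f(n)/f(n-1)=1 .
\end{equation}
Two natural situations are left out. First, the model has two standard examples, Metcalfe's law $f(x)=x^2$ and Reed's law $f(x)=2^x-1$, and only the former satisfies~\eqref{eq:slow}. Second, a larger network can be expected to have more corrupt users and more points of attack.

\subsection*{Contribution}
Our first theorem (Theorem~\ref{th:fixed}) keeps $a,b,c$ fixed and drops~\eqref{eq:slow}. If $c<f(1)$, the price of anarchy tends to $1$ for every $f$. If $c\ge f(1)$, it lies asymptotically between $f(n-b)/f(n-L^-)$ and $f(n-b)/f(n-L^+)$, for explicit integers $b<L^-\le L^+$. For these costs it therefore tends to $1$ \emph{if and only if}~\eqref{eq:slow} holds. We obtain the exact asymptotics when $a=b$ and $c$ is large enough, and when $a=1$ and $f(n)/n^2\to\infty$. In particular, if $a=1$ and $f(n)/f(n-1)\to\lambda<\infty$, then the price of anarchy tends to $\lambda^{m-1}$ for every $b$, where $m$ is the least positive integer with $f(m)/m>c$. For general $a$ and $b$ our two bounds need not coincide.

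Our second theorem (Theorem~\ref{th:growing}) lets the parameters grow. For a class of functions that includes $x^\alpha$ with $\alpha\ge2$, and any fixed $c\ne f(1)$, the price of anarchy tends to $1$ whenever $a+b=o(n)$. For $c>f(1)$ this condition is also necessary in the range $a+b\le n/(8m)$. The theorem covers a range of growing costs as well. Its proof uses small separate components as decoys. We show that connected networks, including the generalized stars of~\cite{JSD18}, cannot give this result.

\subsection*{Related work}
The closest work is~\cite{JSD18}, and we know of no later improvement of its main theorem. We take from it the model and two ideas: a node with enough private neighbors profits from protection, and a pessimistic node expects to have a byzantine neighbor. Byzantine players were introduced into the inoculation game of~\cite{ACY06} in~\cite{MSW06}.

Cerdeiro, Dziubi\'nski, and Goyal~\cite{CDG14,CDG17} studied the design problem without byzantine nodes. The idea that a cut node can start a cascade of protection is theirs. They also sacrifice a separate component to influence incentives. There the purpose is to discourage excessive protection, whereas our decoys encourage protection by absorbing attacks.

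In the model of~\cite{GJK16} the nodes form the links themselves, and none of them is byzantine. Equilibrium welfare in that model is analyzed in~\cite{DLW25} using the block-cut tree, a classical tool that we also use.

Section~\ref{sec:model} recalls the game. Section~\ref{sec:analysis} treats fixed parameters, Section~\ref{sec:ext} treats growing ones, and Section~\ref{sec:concl} concludes. The two longest proofs are in Appendices~\ref{ap:lower} and~\ref{ap:ring}.

\section{The model}\label{sec:model}

We use the game $\Gamma$ of~\cite{JSD18}, writing $a,b\ge1$ for the numbers called $n_A,n_B$ there. The players are a designer, an adversary, and a set $V$ of $n>\max(a,b)$ nodes. The order of play is as follows.
\begin{enumerate}
\item A set $B$ of $b$ \emph{byzantine} nodes is determined. The other nodes are \emph{genuine}. The adversary knows $B$, each node knows only her own type, and the designer knows no types.
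\item The designer chooses an undirected network $G$ on $V$.
\item The nodes see $G$ and simultaneously decide whether to protect. Let $\Delta$ be the set of those who do. We call the nodes of $\Delta\setminus B$ \emph{immune} and all others \emph{vulnerable}. A \emph{cluster} is a component of the subnetwork induced by the vulnerable nodes.
\item The adversary sees $(G,\Delta)$ and picks $a$ nodes, the \emph{targets}. Every cluster containing a target is destroyed. What remains is the residual network $R$.
\end{enumerate}

The value of a network is $\Phi(G)=\sum_C f(|C|)$, where $C$ ranges over its components. Throughout, $f\colon\mathbb R_{\ge0}\to\mathbb R$ is increasing and strictly convex, $f(0)=0$, and $f(3x)\ge2f(2x)$ for $x\ge1$. One further inequality is assumed in~\cite{JSD18}, but we do not need it. Put $g(x)=f(x)/x$.

The adversary and the byzantine nodes receive $-\Phi(R)$, and the designer receives $\Phi(R)-c|\Delta|$, where $c>0$. The gross payoff of a genuine node is $g(x)$ if she survives in a component with $x$ nodes, and $0$ if she is destroyed. She pays $c$ if she protects.

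The designer and the genuine nodes are pessimistic. They evaluate a profile of pure strategies by their minimum payoff over the sets $B$ consistent with their information, and a mixed profile by the expectation of this minimum. An \emph{equilibrium} is a subgame perfect equilibrium in mixed strategies. The subgame that follows the choice of $G$ is denoted by $\Gamma(G)$.

Let $W$ be the designer's payoff in the equilibrium of $\Gamma$ that is worst for him. Let $U_\star$ be his best pessimistic payoff when he chooses both $G$ and $\Delta$. The \emph{price of anarchy} is $\PoA(n,c)=U_\star/W$, which we read as $+\infty$ if $W\le0$. Table~\ref{tab:notation} defines the quantities in our bounds. By Lemma~\ref{le:f} below they are finite, and if $c\ge f(1)$, then $2\le s\le m$ and $g(m-1)\le c$.

\begin{table}[ht]
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|c|l|}
\hline
$m$ & least positive integer with $g(m)>c$\\ \hline
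$s$ & least positive integer with $f(s)>f(m)-f(m-1)$\\ \hline
$r$ & $\min(a,b)$\\ \hline
$L^-$ & $b+r(m-1)+(a-1)\min(r,s)$\\ \hline
$L^+$ & $\max(a,b)+b(m+a-2)$\\ \hline
\end{tabular}
\medskip
\caption{Quantities derived from $f,a,b,c$.}\label{tab:notation}
\end{table}

\subsection{Remarks on the model}\label{sec:remarks}
In equilibrium the adversary attacks optimally for every $(G,\Delta,B)$, with arbitrary tie-breaking. The decision of a byzantine node does not change the clusters, so she is indifferent. From now on, ``$j$ protects'' refers to the decision that $j$ takes when genuine.

Given pure strategies of the other players, let $Y_j$ be the minimum gross payoff of $j$ over all $B\not\ni j$ if she protects, and let $Z_j$ be this minimum if she does not. Under a mixed profile, $Y_j$ and $Z_j$ are random variables independent of her own decision. She compares $\Ex Y_j-c$ with $\Ex Z_j$. We always have $Y_j\ge g(1)=f(1)$ and $Z_j\ge0$.

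To construct an equilibrium of $\Gamma(G)$, we fix an optimal pure strategy of the adversary, leave byzantine nodes unprotected, and prescribe the decisions of some nodes. The other nodes play a Nash equilibrium of the finite game that remains. Only the prescribed decisions then need to be checked. Finally, equilibria of different subgames can be combined freely, so $W$ is the maximum over $G$ of the designer's worst equilibrium payoff in $\Gamma(G)$.

\section{The analysis}\label{sec:analysis}

We first estimate $U_\star$, and then bound $W$ from both sides. The following facts are used throughout.

\begin{lemma}\label{le:f}
\leavevmode
\begin{enumerate}
\item[(i)] The function $g$ is positive and strictly increasing. For $x\ge1$, the difference $f(x)-f(x-1)$ is strictly increasing and at least $g(x)$.
\item[(ii)] We have $g(3x)\ge\frac43g(2x)$ for $x\ge1$. Hence $g(x)/g(y)\to\infty$ if $y\ge1$ and $x/y\to\infty$.
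\item[(iii)] Deleting nodes strictly lowers $\Phi$. A network with at most $x$ nodes has value at most $f(x)$.
\item[(iv)] If $n\ge4$, a network with at most $n$ nodes and no component larger than $n/4$ has value less than $f(3n/4)$.
\item[(v)] If $0\le t\le y$, a network with $y+t$ nodes and no component larger than $y$ has value at most $f(y)+f(t)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) follows from monotonicity, strict convexity, and $f(0)=0$. For its last claim, use $f(x-1)\le(x-1)g(x)$. Part (ii) restates and iterates $f(3x)\ge2f(2x)$. By (i), $f$ is strictly increasing and superadditive, which gives (iii). In (iv) the value is at most $ng(n/4)<ng(n/2)\le\frac{3n}4g(3n/4)$. In (v) the vector of component sizes is majorized by $(y,t,0,\dots,0)$, and $f$ is convex.
\end{proof}

\subsection{Centralized defense}

\begin{proposition}\label{pr:central}
Let $n\ge4b$. Then $f(n-b)-nc\le U_\star\le f(n-b)$ and $W\le f(n-b)$. If $c<f(1)$, then also $W\ge f(n-b)-nc$.
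\end{proposition}

\begin{proof}
If $G$ has a component with at least $b$ nodes, then $B$ may be a connected set. One target then destroys all of $B$, whatever the defense. Otherwise $\Phi(G)<f(3n/4)\le f(n-b)$. This gives both upper bounds. A fully protected clique yields $f(n-b)-nc$. A clique has a single cluster, which is always destroyed, so there $Z_j=0$ for all $j$. If $c<f(1)$, it follows that all nodes of a clique protect in every equilibrium.
\end{proof}

\subsection{Decentralized defense}

We begin with a limit on what any network can guarantee.

\begin{proposition}\label{pr:lower}
Let $c\ge f(1)$, let $\ell>b$ be an integer, and let $n\ge4(\ell+am)$. Suppose that every equilibrium of $\Gamma(G)$ gives the designer more than $f(n-\ell)+f(\ell-b)$. Let $k$ be the number of components of $G$, other than a largest one, that have at least $s$ nodes. Then
\begin{align}
\ell&>b+r(m-1)+ks+r\max(0,a-1-k),\label{eq:low1}\\
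\ell&>b+b^2/(2n).\label{eq:low2}
\end{align}
If $c=f(1)$, then \eqref{eq:low1} also holds with $k$ replaced by $0$.
\end{proposition}

The intuition is as follows. A node who expects to be the only immune one gains from protection only if she shelters at least $m-1$ others. Any $b$ such nodes may be byzantine, so protection cannot spread unless there are more than $b$ of them. In the worst case, $r$ of them are destroyed and the nodes they shelter are lost. Moreover, an adversary who destroys the bulk of the network still has $a-1$ targets left. Each of these must be absorbed, either by one more sheltered node per sheltering node or by a separate component with at least $s$ nodes. The proof is in Appendix~\ref{ap:lower}.

This reasoning also suggests which networks to build.

\begin{definition}[Anchored network]
Let $0\le k\le a-1$ and $z\ge2$. An \emph{anchored network} consists of
\begin{itemize}
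\item a clique of $H$ \emph{hubs};
\item $b+1$ pairwise nonadjacent \emph{anchors}, each linked to all hubs and to $h=m+a-2-k$ leaves of her own;
\item $k$ further components, the \emph{decoys}, each a star with a center and $z-1$ leaves.
\end{itemize}
The hubs and the anchors form the \emph{core}.
\end{definition}

\begin{proposition}\label{pr:anchored}
Let $c\ge f(1)$, and let $G$ be an anchored network with $H\ge b+m$, of one of the following types:
\begin{enumerate}
\item[(I)] $k=0$;
\item[(II)] $k=a-1$, $z=s$, and $g(s)<c$;
\item[(III)] $k=a-1$, $c>f(1)$, $z>m$, $H\ge z+3$, $f(H)-f(H-2)>f(z)$, and
\begin{equation}\label{eq:gamma}
\gamma:=f(z)-(z-1)f(1)>f\bigl(m(z+1)\bigr)-f\bigl(m(z+1)-1\bigr).
\end{equation}
\end{enumerate}
Then in every equilibrium of $\Gamma(G)$ all core nodes protect with probability one. The designer gets at least $f(n-L)-nc$, where $L=L^+$ for type \textup{(I)} and $L=(a-1)z+(b+1)m$ for the other types.
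\end{proposition}

We prepare the proof with three lemmas, in which $G$ is as in the proposition.

\begin{lemma}\label{le:core}
If at least two core nodes are vulnerable and one of them is a hub, then every optimal attack destroys all vulnerable core nodes. Consequently, $Z_j=0$ for every core node $j$.
\end{lemma}

\begin{proof}
The inequality $f(H)-f(H-2)>f(z)$ holds for type (II) as well. Indeed, $H\ge m+1$, and both $f(s-1)$ and $f(s)-f(s-1)$ are at most $f(m)-f(m-1)$.

The vulnerable core nodes lie in one cluster $K$. Suppose that an attack spares $K$. Then the surviving nodes outside the decoys form one component, of size $x\ge H$. Move any one target to $K$. If this target was in a decoy, then the decoys gain at most $f(z)$, while at most $x-2$ other nodes survive. Otherwise the target destroyed at most one leaf, so after the move at most $x-1$ nodes survive outside the decoys. In both cases the residual value falls, so the attack was not optimal.

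For the last claim, take a set $B\not\ni j$ that contains a hub.
\end{proof}

\begin{lemma}\label{le:anchor}
Suppose that in each decoy some single target would lower the value by more than $f(m)-f(m-1)$. Then every optimal attack leaves each immune anchor in a component with at least $m$ nodes.
\end{lemma}

\begin{proof}
Suppose that an immune anchor is left in a component with $x\le m-1$ nodes. Since $H\ge m$, some hub is destroyed. This takes a target that is neither in a decoy nor a leaf of this anchor. At least $h-(m-2)=a-k$ of her leaves are destroyed, and each of them must be a target. At most $k-1$ targets remain, which is absurd if $k=0$. If $k\ge1$, some decoy contains no target. Move a target from one of her leaves to that decoy. Her component gains $f(x+1)-f(x)\le f(m)-f(m-1)$ and the decoy loses more, contrary to optimality.
\end{proof}

In type (III), the leaves of a decoy might protect and so spoil it. The next lemma shows that they can gain from this only when many core nodes protect.

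\begin{lemma}\label{le:decoy}
Let $G$ be of type \textup{(III)} and let $u$ be a leaf of a decoy. If at most $b+z$ core nodes protect, then $Y_u=g(1)$.
\end{lemma}

\begin{proof}
Let $v$ be the center of the decoy of $u$. Choose $B\not\ni u$ containing $v$ and $b-1$ protecting core nodes, or all of them if there are fewer. Then at most $z+1$ core nodes are immune. Since $H\ge z+3$, Lemma~\ref{le:core} shows that an optimal attack destroys all other core nodes. It suffices to prove that it destroys $v$.

Suppose that it does not. Then the decoy of $u$ is intact, and a target at $v$ would lower its value by at least $\gamma$. By optimality, withdrawing any one target must raise the residual value by at least $\gamma>0$. So the targets lie in $a$ distinct clusters. No target is a leaf with an immune neighbor: withdrawing it would add one node to a component, whose size would then be at most $m(z+1)$, and by~\eqref{eq:gamma} this gains less than $\gamma$. The only remaining clusters are the one that meets the core and at most one in each of the other $k-1$ decoys. Their number is at most $k=a-1$, a contradiction.
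\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:anchored}]
Fix an equilibrium. By Lemma~\ref{le:core}, a core node $j$ protects with probability one as soon as $\Ex Y_j>c$.

Suppose first that $G$ is of type (III) and some leaf $u$ of a decoy protects with positive probability. Then $\Ex Y_u\ge c>g(1)$. Let $\pi$ be the probability that more than $b+z$ core nodes protect. Since $Y_u\le g(z)$, Lemma~\ref{le:decoy} gives
\[
c\le(1-\pi)g(1)+\pi g(z),
\]
so $\pi>0$. An immune hub $j$ is in one component with all immune core nodes. Hence
\[
\Ex Y_j\ge(1-\pi)g(1)+\pi g(z+1)>c,
\]
and all hubs protect. Each anchor then has at least $H-b\ge m$ immune neighbors, so she protects too.

In all other cases the hypothesis of Lemma~\ref{le:anchor} holds almost surely, for every $B$ and all decisions in the core. For type (I) it is vacuous. For type (II) no node of a decoy protects, because $g(s)<c$, so one target destroys the value $f(s)$. For type (III) a target at an unprotected leaf destroys at least $f(z)-f(z-1)$, and $z>m$. Thus $Y_j\ge g(m)>c$ for each anchor $j$, and all anchors protect. For every $B$, one of the $b+1$ anchors is then immune, and an immune hub belongs to her component. So all hubs protect as well.

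It remains to count the nodes outside the residual component of an immune hub. For types (II) and (III), these are at most the decoys, the leaves, and $b$ core nodes. Consider type (I). If no hub is destroyed, then each target destroys at most one anchor, cutting off her $h$ leaves, or else at most one leaf. At most $b$ anchors are destroyed, so the loss is at most $a+bh$. If a hub is destroyed, then at most $b$ core nodes are lost, and at most $b-1$ of them are anchors. Apart from the leaves of these anchors, at most $a-1\le h$ leaves are lost. The total is at most $b+bh$. In both cases it is at most $L^+$.
\end{proof}

When $a=1$, the designer can place the anchors so far apart that an attack reaches only one of them. This gives the following bound, proved in Appendix~\ref{ap:ring}.

\begin{proposition}\label{pr:ring}
Let $a=1$, fix $b$ and $c\ge f(1)$, and suppose that $f(n)/n^2\to\infty$. Then $W\ge f(n-b-m+1)-nc$ for all sufficiently large $n$.
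\end{proposition}

We can now state the first main result.

\begin{theorem}\label{th:fixed}
Fix $f,a,b,c$ and let $n\to\infty$. If $c<f(1)$, then $\PoA(n,c)\to1$. If $c\ge f(1)$, then
\begin{equation}\label{eq:main}
(1-o(1))\frac{f(n-b)}{f(n-L^-)}\le\PoA(n,c)\le(1+o(1))\frac{f(n-b)}{f(n-L^+)},
\end{equation}
and the following statements hold.
\begin{enumerate}
\item[(i)] $\PoA(n,c)\to1$ if and only if $f(n)/f(n-1)\to1$. Likewise, $\limsup\PoA(n,c)<\infty$ if and only if $\limsup f(n)/f(n-1)<\infty$.
\item[(ii)] If $a=b\le s$, then $\PoA(n,c)\sim f(n-b)/f\bigl(n-b(m+b-1)\bigr)$.
\item[(iii)] If $a=1$ and $f(n)/n^2\to\infty$, then $\PoA(n,c)\sim f(n-b)/f(n-b-m+1)$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma~\ref{le:f}(ii), $nc=o(f(n-L))$ for every fixed $L$. So Proposition~\ref{pr:central} gives $U_\star\sim f(n-b)$ and settles the case $c<f(1)$.

Let $c\ge f(1)$. Then $L^->b$, and the right side of~\eqref{eq:low1} is at least $L^-$ for every $k$. Hence, for large $n$, no network satisfies the hypothesis of Proposition~\ref{pr:lower} with $\ell=L^-$. Together with Proposition~\ref{pr:anchored} for type (I), this gives
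\[
f(n-L^+)-nc\le W\le f(n-L^-)+f(L^--b),
\]
and \eqref{eq:main} follows.

The fraction on the left of~\eqref{eq:main} is at least $f(n-b)/f(n-b-1)$. The one on the right is a product of a fixed number of ratios of consecutive values of $f$. This proves (i). In (ii) we have $L^-=L^+=b(m+b-1)$. In (iii) we have $L^-=b+m-1$, and Proposition~\ref{pr:ring} gives the matching bound.
\end{proof}

\begin{remark}
The condition $b\le s$ in (ii) always holds for $b\le2$. For any $b$ it holds once $c$ is large enough, because $f(s)>g(m)>c$. Suppose that $f(n)/f(n-1)\to\lambda<\infty$. Then the limit in (ii) is $\lambda^{b(m+b-2)}$. For $a=1$ the limit is $\lambda^{m-1}$, by (i) if $\lambda=1$ and by (iii) if $\lambda>1$.
\end{remark}

\begin{example}
Under Reed's law with $a=1$ and any $b$, the price of anarchy tends to $1$, $2$, $4$, and $8$ for $c$ in $(0,1)$, $[1,\frac32)$, $[\frac32,\frac73)$, and $[\frac73,\frac{15}4)$, respectively. For large $c$ the limit is of order $c\log c$.
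\end{example}

\section{Extension to growing parameters}\label{sec:ext}

We now keep $f$ fixed and let $a,b,c$, and hence $m$ and $s$, depend on $n$. At a fixed cost, the estimate for generalized stars in~\cite{JSD18} loses a number of nodes of order $ab$. Decoys reduce this to order $a+b$. To make the loss of $o(n)$ nodes harmless, we assume that
\begin{equation}\label{eq:regular}
f(x)/f(y)\to1\quad\text{whenever } x,y\to\infty \text{ and } x/y\to1 .
\end{equation}
This holds for $f(x)=x^\alpha$ with $\alpha\ge2$.

\begin{theorem}\label{th:growing}
\leavevmode
\begin{enumerate}
\item[(i)] Suppose that $f$ satisfies~\eqref{eq:regular}, that $c\ne f(1)$ for all $n$, and that
\[
bm+a\min(b,s)=o(n).
\]
Then $\PoA(n,c)\to1$. For fixed $c$, the displayed condition is equivalent to $a+b=o(n)$.
\item[(ii)] Let $f$ be arbitrary, fix $c\ge f(1)$, and suppose that $a+b\le n/(8m)$. If $\PoA(n,c)\to1$, then $a+b=o(n)$.
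\end{enumerate}
\end{theorem}

\begin{proof}
(i) We first choose two constants $m_0$ and $z_0$ that depend only on $f$. By~\eqref{eq:regular}, there is an integer $m_0\ge3$ such that $f(x)-f(x-1)<f(x-2)$ for $x\ge m_0$. If $m\ge m_0$, then $s\le m-2$, and so $g(s)<g(m-1)\le c$.

Again by~\eqref{eq:regular}, there is $\varepsilon>0$ with $f((1+\varepsilon)x)\le2f(x)$ for all large $x$. Iterating gives $f(m_0(z+1))=O(f(z))$ as $z\to\infty$. Thus the right side of~\eqref{eq:gamma} is $o(f(z))$ for all $m\le m_0$, while $\gamma\sim f(z)$. Fix an integer $z_0>m_0$ such that~\eqref{eq:gamma} holds for $z=z_0$ and all $m\le m_0$.

For those $n$ with $c>f(1)$, choose an anchored network as follows. If $b\le s$, use type (I). If $b>s$ and $m\ge m_0$, use type (II). Otherwise use type (III) with $z=z_0$. In each case both $n-H$ and $L$ are $O(bm+a\min(b,s))=o(n)$. The conditions on $H$ hold for large $n$, since $b+m=o(n)$ and $f(H)-f(H-2)\ge g(H)\to\infty$. So Proposition~\ref{pr:anchored} gives $W\ge f(n-o(n))-nc$. For those $n$ with $c<f(1)$, Proposition~\ref{pr:central} gives the same bound.

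Finally, $m=o(n)$ implies $nc<ng(m)=o(f(n))$, by Lemma~\ref{le:f}(ii). By~\eqref{eq:regular} and Proposition~\ref{pr:central}, both $W$ and $U_\star$ are asymptotic to $f(n)$.

(ii) If $b<\ell\le n/4$, then $g(\ell-b)\le g(n/2)\le\frac34g(n-b)$, and therefore
\begin{equation}\label{eq:gap}
f(n-\ell)+f(\ell-b)\le\Bigl(n-\ell+\tfrac34(\ell-b)\Bigr)g(n-b)\le\Bigl(1-\frac{\ell-b}{4n}\Bigr)f(n-b).
\end{equation}
Put $t=\max(a,\lfloor b^2/(2n)\rfloor)$ and $\ell=b+t$. Then $\ell+am\le2(a+b)m\le n/4$. The right side of~\eqref{eq:low1} is at least $b+a$, so for every network either~\eqref{eq:low1} or~\eqref{eq:low2} fails. Proposition~\ref{pr:lower} and~\eqref{eq:gap} give $W\le(1-t/(4n))f(n-b)$, whereas $U_\star\sim f(n-b)$. Hence $\PoA(n,c)\to1$ forces $t=o(n)$, that is, $a+b=o(n)$.
\end{proof}

\begin{example}
Under Metcalfe's law, $m=\lfloor c\rfloor+1$ and $s=\lfloor\sqrt{2m-1}\rfloor+1$. So for $c>1$ the price of anarchy tends to $1$ whenever $bc+a\min(b,\sqrt c)=o(n)$.
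\end{example}

\begin{remark}
Part (i) needs both disconnected networks and the exclusion of $c=f(1)$. Fix $c\ge f(1)$, and let $a=b$ with $\sqrt n\le b=o(n)$. For $k=0$ the right side of~\eqref{eq:low1} exceeds $n$. Apply Proposition~\ref{pr:lower} and~\eqref{eq:gap} with $\ell=\lfloor n/8\rfloor$. Every connected network then has an equilibrium in which the designer gets at most $(31/32+o(1))U_\star$. If $c=f(1)$, the same holds for every network.
\end{remark}

\section{Conclusions}\label{sec:concl}

For fixed parameters, network design removes the inefficiency of selfish protection in the limit exactly when $c<f(1)$ or $f(n)/f(n-1)\to1$. When $c\ge f(1)$, the incentive to protect has to come from nodes that shelter others, and those nodes may be byzantine. Under Reed's law this costs a constant factor. Under Metcalfe's law with a fixed cost $c\neq1$, decoys keep the loss negligible against any sublinear numbers of byzantine nodes and targets.

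We have not determined the exact asymptotics for all parameters. When~\eqref{eq:slow} fails, a gap in~\eqref{eq:main} can remain outside cases (ii) and (iii) of Theorem~\ref{th:fixed}. For large $c$ we have $L^+-L^-=a-b$ if $a>b$, while the difference grows with $c$ if $2\le a<b$. Our proofs also rely on pessimistic preferences, and we make no claim about the Bayesian variant discussed in~\cite{JSD18}.

\appendix

\section{Networks with no inefficient equilibrium}\label{ap:lower}

In this appendix we prove Proposition~\ref{pr:lower}, whose hypotheses are assumed throughout. Let $C$ be a largest component of $G$, and put $d=n-|C|$ and $q=\max(0,a-1-k)$.

Call a component \emph{giant} if it has more than $n-\ell$ nodes. Call a nonempty set $X\subseteq V$ \emph{removable} if $|X|\le b$ and the induced network $G[X]$ has at most $a$ components. Every nonempty set of at most $r$ nodes is removable. Inside a connected set with at least $b$ nodes, a removable set can be enlarged to a removable set of size $b$ by adding neighbors one at a time.

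A \emph{block} is a maximal connected subnetwork with no cut node of its own. We use the standard fact that the blocks and cut nodes of a connected network, joined by incidence, form a tree.

\begin{lemma}\label{le:block}
The component $C$ is giant. There are a block $M$ of $C$ with $|M|>b$ and a partition of $C$ into connected sets $P_v\ni v$, $v\in M$, such that $|P_v|<\ell$ and $v$ is the only node of $P_v$ with neighbors outside $P_v$. For every removable $T\subseteq M$,
\begin{equation}\label{eq:budget}
d+b+\sum_{v\in T}(|P_v|-1)<\ell .
\end{equation}
\end{lemma}

\begin{proof}
We have $\Phi(G)>f(n-\ell)\ge f(3n/4)$, so $|C|>n/4>b$ by Lemma~\ref{le:f}(iv). If $X$ is removable and $X\subseteq B$, then the adversary can destroy $X$ under any defense. Hence $\Phi(G-X)>f(n-\ell)+f(\ell-b)$. If $|X|=b$, then $G-X$ has a giant component, by Lemma~\ref{le:f}(v). By enlarging $X$, we get the same conclusion for every removable $X\subseteq C$. In particular, $C$ is giant.

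Orient the block-cut tree of $C$ as follows. At each cut node $v$, the edge leading to the giant component of $G-v$ points away from $v$, and the other edges point to $v$. The tree has a sink, which must be a block $M$. For each $v\in M$, the giant component of $G-v$ contains $M\setminus\{v\}$. Let $P_v$ consist of the nodes of $C$ outside this component. Then $|P_v|<\ell$. Since $M$ is a block, the sets $P_v$ are the components obtained from $C$ by deleting the links of $M$. So they form a partition of the required kind.

The network $G-M$ has no giant component. Thus $M$ is not removable, and $|M|>b$. Finally, enlarge $T$ to a removable set $X\subseteq M$ of size $b$. The giant component of $G-X$ avoids $V\setminus C$ and every $P_v$ with $v\in X$. This gives~\eqref{eq:budget}.
\end{proof}

Call $v\in M$ \emph{heavy} if $|P_v|\ge m$, and \emph{light} otherwise.

\begin{lemma}\label{le:heavy}
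More than $b$ nodes are heavy.
\end{lemma}

\begin{proof}
Suppose not. Prescribe that no light node protects, and complete the profile as in Section~\ref{sec:remarks}. Let a light node $j$ deviate, and take $B\not\ni j$ containing all heavy nodes. Then the connected set $M\setminus\{j\}$ lies in one cluster. An attack that destroys this cluster leaves only components with fewer than $\ell\le n/4$ nodes, and so a value below $f(3n/4)$.

An attack that spares this cluster leaves $M$ intact and destroys nodes in at most $a$ of the sets $P_v$. At most $r$ of these sets belong to heavy nodes. By~\eqref{eq:budget}, the component of $M$ keeps more than $n-\ell-am\ge3n/4$ nodes. Such an attack is not optimal.

The component of $j$ therefore ends up inside $P_j$, so $Y_j\le g(m-1)\le c$. Hence the profile is an equilibrium. In it, if $B$ contains all heavy nodes, one target destroys $M$. So the designer gets less than $f(3n/4)\le f(n-\ell)$, a contradiction.
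\end{proof}

Let $S$ be the set of nodes $j\in V$ with the following property: when $j$ is the only immune node, every optimal attack leaves her in a component with at least $m$ nodes.

\begin{lemma}\label{le:S}
We have $|S|>b$.
\end{lemma}

\begin{proof}
Suppose not. Whenever the only immune node is some $j\notin S$, let the adversary choose an optimal attack that leaves her in a component with fewer than $m$ nodes. Prescribe that no node outside $S$ protects, and complete the profile. For $j\notin S$, a set $B\supseteq S$ avoiding $j$ shows that $Y_j\le g(m-1)\le c$. So the profile is an equilibrium. In it, if $B\supseteq S$, one target destroys $C$. The designer gets at most $f(d)\le f(n-\ell)$, a contradiction.
\end{proof}

\begin{lemma}\label{le:count}
Let $q\ge1$, and let $P$ be one of the sets $P_v$ or a component other than $C$. If $P$ contains $t\ge1$ nodes of $S$, then $|P|\ge m+qt$.
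\end{lemma}

\begin{proof}
Let $j\in S$. The \emph{branches} of $j$ are the components of $G-j$ adjacent to $j$. When only $j$ is immune, the clusters are her branches and the components of $G$ that do not contain her. Among the optimal attacks, choose one that minimizes the size $x$ of her residual component. Since $x\ge m\ge2$, some branch survives. Destroying it would lower the value by at least
\[
f(x)-f(x-1)\ge f(m)-f(m-1)\ge f(s-1).
\]
Suppose that some target is immune, shares a cluster with another target, or lies in a component of $G$ with fewer than $s$ nodes. Moving it to the surviving branch would give an optimal attack with smaller $x$. So there is no such target.

Exactly $k+1$ components of $G$ have at least $s$ nodes, and one of them contains $j$, because $x\ge m\ge s$. Hence at least $a-k=q+1$ branches are destroyed. Each of them is at least as large as every surviving branch, since otherwise an exchange would improve the attack. The surviving branches contain at least $m-1$ nodes in total. It follows that if any one branch of $j$ is omitted, then at least $q+1$ branches remain, and together they contain at least $q+m-1$ nodes.

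Take a spanning tree of $G[P]$, rooted at $v$ if $P=P_v$ and anywhere otherwise. For $j\in S\cap P$, all branches of $j$ except at most one consist of descendants of $j$. The exception is the branch containing the root or, if $P=P_v$ and $j=v$, the branch $C\setminus P_v$. Each of the other branches contains a child of $j$. So $j$ has at least $q+1$ children and at least $q+m-1$ proper descendants.

Let $j_0$ be a deepest node of $S\cap P$. The root, the proper descendants of $j_0$, and the children of the other $t-1$ nodes of $S\cap P$ are all distinct. Therefore
\[
|P|\ge1+(q+m-1)+(t-1)(q+1)\ge m+qt.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:lower}]
We first prove~\eqref{eq:low1}. If $q=0$, apply~\eqref{eq:budget} to any $r$ heavy nodes and use $d\ge ks$. Let $q\ge1$, and put $t_0=|S\setminus C|$ and $t_v=|S\cap P_v|$. By Lemma~\ref{le:count} and $m\ge s$, we have $d\ge ks+qt_0$, and every $v$ with $t_v\ge1$ is heavy. By Lemma~\ref{le:heavy}, we can choose a set $T$ of $r$ heavy nodes that includes as many nodes with $t_v\ge1$ as possible. Either $T$ consists of such nodes or it contains all of them. Since $|S|>b\ge r$, in both cases $t_0+\sum_{v\in T}t_v\ge r$. Now~\eqref{eq:budget} gives
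\[
\ell>ks+qt_0+b+\sum_{v\in T}(m-1+qt_v)\ge b+r(m-1)+ks+rq .
\]

To prove~\eqref{eq:low2}, walk around a spanning tree of $G[M]$. This closed walk has $2(|M|-1)$ positions, a number between $b$ and $2n$. Mark one visit to each heavy node. On average, $b$ cyclically consecutive positions contain more than $b^2/(2n)$ marks. The nodes at such positions form a connected, hence removable, set. Each heavy node contributes at least $1$ to the sum in~\eqref{eq:budget}, and~\eqref{eq:low2} follows.

Finally, let $c=f(1)$. If $a=1$, the last claim follows from~\eqref{eq:low1}. Let $a\ge2$ and put $q=a-1$. Redefine $S$ as the set of $j\in C$ who keep a component with at least $m$ nodes under every optimal attack when the immune set is $\{j\}\cup(V\setminus C)$.

In the proof of Lemma~\ref{le:S}, break ties against $j\in C\setminus S$ at this immune set. Prescribe that the nodes of $C\setminus S$ do not protect and that the nodes outside $C$ do, and use sets $B$ with $S\subseteq B\subseteq C$. The nodes of $C\setminus S$ are treated as before. A node $j\notin C$ has $Y_j\ge f(1)=c$. She also has $Z_j=0$, since after her deviation the only clusters are $C$ and $\{j\}$, and $a\ge2$. Hence again $|S|>b$.

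In the proof of Lemma~\ref{le:count}, the only clusters are now the branches of $j$, so $a=q+1$ of them are destroyed. The rest of that proof is unchanged. The count above, with $t_0=0$ and $d\ge0$, yields~\eqref{eq:low1} with $k=0$.
\end{proof}

\section{Equilibria on a ring with anchors}\label{ap:ring}

\begin{proof}[Proof of Proposition~\ref{pr:ring}]
Put $\Lambda=(b+1)(m-1)$ and $N=n-\Lambda$, and let $n$ be large. Take a cycle on $N$ nodes, the \emph{ring}. Choose $b+1$ ring nodes at pairwise distances at least $b$, call them anchors, and attach $m-1$ leaves to each.

A cluster is either a single leaf or a connected part of the ring with its vulnerable leaves. After an attack, the surviving ring nodes lie in one \emph{main} component, and the other components are isolated leaves. If all ring nodes protect, then a cluster contains at most $b$ ring nodes and at most one anchor. The main component then keeps at least $n-b-m+1$ nodes. So it suffices to prove that in every equilibrium all ring nodes protect with probability one.

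Fix an equilibrium, and let $p_u$ be the probability that the ring node $u$ does not protect. Suppose that $p=\max_up_u>0$, with the maximum attained at $u^*$. Given pure strategies of the other players, call $u$ \emph{exposed} if, when unprotected, she is destroyed for some $B\not\ni u$. Let $I_u$ be the indicator of this event.

\emph{Step 1: if $p_u>0$, then $\Ex[I_uY_u]\le c$.}
If $u$ is exposed, then $Z_u=0$. It is therefore enough to show that $Y_u=Z_u$ when she is not. Fix $B\not\ni u$. Let $K$ be the cluster destroyed when $u$ does not protect, and $K'$ the cluster destroyed when she does. Since $u\notin K$, the set $K$ remains a cluster when she protects. Any new cluster is a proper subset of her old one, and so is strictly worse for the adversary than $K$. Hence $K'$ is an old cluster, and $\Phi(G-K')=\Phi(G-K)$.

If $K\ne K'$, these sets are disjoint, so one of the two attacks leaves a main component with $x\ge N/2$ nodes. If the other left a main component of a different size, the values of the two main components would differ by at least $f(x)-f(x-1)\ge g(N/2)$. For large $n$ this exceeds $\Lambda f(1)$, so isolated leaves cannot make up the difference. Thus $u$ has the same gross payoff in both cases.

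\emph{Step 2.} Let $\mathcal F$ be the event that at least $b+1$ ring nodes protect and at least one does not. We claim that $\Prob(\mathcal F)\ge\delta p$, where $\delta=1-c/g(m)>0$.

This is clear if all anchors protect with probability one. Otherwise take an anchor $v$ with $p_v>0$. If she protects, a single target leaves either all her leaves or the whole ring intact, so $Y_v\ge g(m)$. By Step~1, with probability at least $\delta$ she is not exposed.

In that event at least $b+2$ other ring nodes protect. Indeed, otherwise some $B\not\ni v$ would leave at most one ring node immune. The cluster of the unprotected $v$ would then be the only one that is not a single leaf, and it would be destroyed. So, with probability at least $\delta$, at least $b+1$ ring nodes other than $u^*$ protect. This event is independent of the decision of $u^*$, which proves the claim.

\emph{Step 3: on $\mathcal F$, some unprotected and exposed ring node $u$ has $Y_u\ge g(\kappa N)$, where $\kappa=1/(5b+5)$.}
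Call a maximal arc of unprotected ring nodes a \emph{gap}, and put $D=N/(2b+2)$.

Suppose first that all gaps have fewer than $D$ nodes. For any $B$, a cluster then contains at most $b+(b+1)D=b+N/2$ ring nodes. So $Y_u\ge g(N/2-b)\ge g(\kappa N)$ for every ring node $u$. Let $B$ consist of the $b$ ring nodes that follow some unprotected ring node. Her cluster contains $B$ and is a better target than a single leaf. So the destroyed cluster meets the ring, and it is either her cluster or disjoint from $B$. In both cases it contains a genuine unprotected ring node, who is thus exposed.

Suppose next that some gap has at least $D$ nodes. Let $B$ consist of leaves, which is possible since $\Lambda>b$. The optimal attack leaves a value of at most $f(n-D)$. If it destroys $y$ ring nodes, it leaves at least $f(N-y)$, so $y\ge D-\Lambda$. The destroyed ring nodes form a gap. Let $u$ be a middle node of this gap. She is unprotected and exposed. If she protects, then for every byzantine set there is an immune ring node outside the gap, because at least $b+1$ such nodes protect. So no cluster meets both halves of the gap, and one half survives with $u$. Hence $Y_u\ge g(y/2)\ge g(\kappa N)$ for large $n$.

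The variable $I_uY_u$ is independent of the decision of $u$. Summing over the ring, the three steps give
\[
\delta p\,g(\kappa N)\le\sum_u p_u\,\Ex[I_uY_u]\le Npc .
\]
Since $g(x)/x\to\infty$, this is impossible for large $n$. Therefore $p=0$.
\end{proof}

\end{document}
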